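\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Uniform Convergence for\\[2mm] Modal Principal Component Analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Keywords:} principal component analysis, kernel density estimation, uniform convergence

\begin{center} {\bf Abstract} \end{center}
Modal principal component analysis (MPCA) maximizes a kernel density estimate of projected data over a location and a direction. Sando and Hino showed that this objective converges to the projected density, uniformly in both arguments. Their proof discretizes the parameter set, splits the error into four terms, and applies Bernstein's inequality. This note proves the theorem under the same assumptions without any of these steps. The supremum is bounded by a single integral, whose expectation is bounded directly. No result from empirical process theory is used. The resulting inequality also gives almost complete convergence at the usual rate of univariate density estimation, uniformly over a range of bandwidths.

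\section{Introduction}
\label{sec:introduction}
Modal principal component analysis (MPCA;~\citet{Sando2020}) is a robust variant of PCA in which a minor component is a direction whose projected density has the highest peak. The method rests on Theorem~3.1 of \citet{Sando2020}, which states that the kernel estimate of the projected density is consistent uniformly in location and direction. The bandwidth need only satisfy $h_n\to0$ and $nh_n/\log n\to\infty$. This theorem is the subject of the present note.

For one fixed direction, uniform consistency is classical. \citet{Parzen1962} used Fourier inversion and \citet{Nadaraya1965} used integration by parts. Both arguments are short, but they need at least $nh_n^2\to\infty$. \citet{Silverman1978} treated the weaker condition $nh_n/\log n\to\infty$. To handle all directions under that condition, \citet{Sando2020} took a net of $\mathcal{O}(n^{2(d+1)})$ points, applied Bernstein's inequality at each point, and controlled the error of passing to the net. A second argument, based on Hoeffding's inequality, gave a rate slower than $n^{-1/4}$, and they left its improvement open.

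Another approach uses Vapnik--Chervonenkis (VC) theory. \citet{Gine2002} and \citet{Einmahl2005} obtained sharp rates for kernel density estimators from entropy bounds and Talagrand's inequality. Recently, \citet{Portier2026} gave a more elementary treatment of piecewise monotone kernels by symmetrization and shatter coefficients. These methods require combinatorial or entropy conditions on the kernel, which \citet{Sando2020} do not assume.

Our proof draws on a third idea, which is to integrate an exponential moment over the parameter. This is the method of mixtures \citep{Robbins1970}, and it underlies PAC-Bayesian bounds \citep{McAllester1999,Catoni2007}. The closest work in method is that of \citet{Zhivotovskiy2024}, who used it in place of nets and Bernstein's inequality for random matrices. The observation that such an integral is within a polynomial factor of the maximum of its integrand is familiar from Laplace's method and from universal portfolios \citep{Cover1991,Blum1999}. We claim neither idea as new. The contributions of this note are the following.
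\begin{itemize}
\item We give a self-contained proof of the convergence theorem of MPCA that involves no discretization. Beyond calculus and independence, it uses only Tonelli's theorem and Markov's inequality.
\item From the same inequality we read off the rate theorem of \citet{Sando2020} and the faster rate $(\log n/n)^{1/3}$. The bandwidth may depend on the data and on the direction, as it does in the MPCA algorithm.
\end{itemize}

Section~\ref{sec:approach} fixes notation and describes the idea. Section~\ref{sec:theory} states the results and compares the proof with earlier ones. The convergence theorem is proved in full in Appendix~A, and the rate is deduced in Appendix~B.

\section{Notation and Proposed Approach}
\label{sec:approach}
Let $\bm{X}_1,\dots,\bm{X}_n$ be independent copies of a random vector $\bm{X}$ in $\mathbb{R}^d$. For $\bm{v}$ in the unit sphere $\mathcal{S}^{d-1}$, we write $f_{\bm{v}}$ for the density of $\bm{v}^{\top}\bm{X}$. Given a kernel $\phi$ and a bandwidth $h>0$, the objective function of MPCA and its uniform error on a bounded interval $M$ are
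\begin{align*}
R_{n,h}(m,\bm{v})&=\frac{1}{nh}\sum_{i=1}^{n}\phi\left(\frac{m-\bm{v}^{\top}\bm{X}_i}{h}\right),\\
\Delta_n(h)&=\sup_{(m,\bm{v})\in M\times\mathcal{S}^{d-1}}\left|R_{n,h}(m,\bm{v})-f_{\bm{v}}(m)\right|.
\end{align*}

Put $D=d+1$, $\bm{Y}=(1,-\bm{X})$ and $\bm{Y}_i=(1,-\bm{X}_i)$. The argument of the kernel is then $\bt^{\top}\bm{Y}_i$ with $\bt=(m,\bm{v})/h$. We let $\bt$ range over all of $\mathbb{R}^D$, so the sphere, the interval and the bandwidth disappear from the probabilistic part of the proof. On the whole space, a supremum can be exchanged for an integral as follows.

\begin{lemm}
\label{lemm:peak}
If $G:\mathbb{R}^D\to\mathbb{R}$ is Lipschitz with constant $L>0$ for the norm $\|\cdot\|_1$, then
\[
\sup_{\bt\in\mathbb{R}^D}e^{G(\bt)}\leq (L/2)^{D}\int_{\mathbb{R}^D}e^{G(\bm{t})}\,d\bm{t}.
\]
\end{lemm}

We apply the lemma to a penalized version of the estimation error. Both factors on the right will be at most polynomial in $n$ with high probability, which gives $\sup G=\mathcal{O}(\log n)$. This is the logarithm in the bandwidth condition.

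\section{Theoretical Properties}
\label{sec:theory}

\subsection{Convergence of the Objective Function}
The first statement is Theorem~3.1 of \citet{Sando2020}. The precise assumptions are listed in Appendix~A.

\begin{theo}[Uniform stochastic convergence]
\label{theo:convergence}
Suppose that $\bm{X}$ has a finite first moment and that the densities $f_{\bm{v}}$ and their derivatives are uniformly bounded. Suppose that the kernel is bounded, with a bounded derivative and a finite first moment. If $h_n\to0$ and $nh_n/\log n\to\infty$, then $\Delta_n(h_n)=o_p(1)$.
\end{theo}

For the rate, we write $Z_n=\mathcal{O}_{\mathrm{a.co.}}(g_n)$ when $\sum_n\mathrm{P}(|Z_n|>Cg_n)<\infty$ for some constant $C$.

\begin{theo}[Convergence rate]
\label{theo:rate}
Let $\bm{X}$ and $\phi$ be as in Theorem~\ref{theo:convergence}, and let $0<a_n\leq b_n$ satisfy $b_n\to0$ and $na_n/\log n\to\infty$. Then
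\[
\sup_{a_n\leq h\leq b_n}\Delta_n(h)=\mathcal{O}_{\mathrm{a.co.}}\left(b_n+\sqrt{\frac{\log n}{na_n}}\right).
\]
\end{theo}

For $h_n$ proportional to $n^{-1/k}$, this gives the rate $n^{-1/k}$ whenever $k>3$. Theorem~3.2 of \citet{Sando2020}, whose proof uses this bandwidth, is the case $k>4$. The choice $h_n=(\log n/n)^{1/3}$ gives the rate $(\log n/n)^{1/3}$, the usual uniform rate for a single Lipschitz density.

\subsection{Comparison with Earlier Proofs}
The net argument can be written more compactly than in \citet{Sando2020}, and with some care it also yields the rate above. It still needs a net with a cardinality bound, a mesh fine enough for the bandwidth, a bound on the rounding error, and a union bound over the net. Lemma~\ref{lemm:peak}, whose proof is one line, replaces all four. The variance calculation and Bernstein's inequality are replaced by the inequality $e^{x}\leq1+x+x^2$ for $|x|\leq1$, used as in the opening step of the method of \citet{Chernoff1952}. No pointwise tail bound is derived. What we keep from \citet{Sando2020} is the use of the Lipschitz continuity of the kernel and the standard bias estimate.

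A PAC-Bayesian proof would choose a posterior distribution around each parameter, compute its relative entropy, and compare the averaged process with the original one. Lemma~\ref{lemm:peak} makes these steps unnecessary as well.

For the Gaussian kernel, VC theory has the advantage of needing neither a moment of $\bm{X}$ nor a bounded $M$. It uses heavier tools, however, and its usual sufficient conditions do not cover Theorem~\ref{theo:convergence}. For example, the kernel proportional to $(2+\sin u^5)/(1+u^4)$ is allowed here, although it has unbounded variation and infinitely many monotone pieces.

\subsection{Breakdown Point}
\citet{Sando2020} also emphasize a lower bound on the breakdown point, their Theorem~3.4. It is independent of the convergence theorem and its proof is already elementary. For completeness, we record their argument in direct form. For a finite dataset $Z$, let $Q_Z(\bm{w})=\sum_{\bm{x}\in Z}\exp\{-(\bm{w}^{\top}\bm{x})^2/(2h^2)\}$. Let $\hat{\bm{w}}$ maximize $Q_Z$ on $\mathcal{S}^{d-1}$, and let $Q^{*}$ be the maximum over unit vectors orthogonal to $\hat{\bm{w}}$. If $Z'$ is obtained by adding $b<Q_Z(\hat{\bm{w}})-Q^{*}$ points, then every unit vector $\bm{w}\perp\hat{\bm{w}}$ satisfies
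\[
Q_{Z'}(\bm{w})\leq Q^{*}+b<Q_Z(\hat{\bm{w}})\leq Q_{Z'}(\hat{\bm{w}}).
\]
Hence more than $\lceil Q_Z(\hat{\bm{w}})-Q^{*}\rceil-1$ points must be added to make the estimate orthogonal to $\hat{\bm{w}}$, which is their bound.

\section*{Conclusion}
The uniform convergence of the MPCA objective and its rate both follow from one finite-sample inequality, obtained by bounding a supremum by an integral. The argument uses the first moment of $\bm{X}$ only to bound a Lipschitz constant. We have not optimized the constants, and we have not addressed convergence rates for the estimated minor components themselves.

\section*{Appendix A: Proof of Theorem~\ref{theo:convergence}}
We use the following conditions, all of which are contained in assumptions A.1--A.8 of \citet{Sando2020}. Their assumption of a finite mode serves only to define the interval $M$, and any bounded $M$ is allowed here.
\begin{enumerate}[label=C.\arabic*]
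\item\label{c:data} The $\bm{X}_i$ are i.i.d.\ and $\E\|\bm{X}\|_2<\infty$.
\item\label{c:density} Each $f_{\bm{v}}$ is differentiable, with $f_{\bm{v}}\leq L_0$ and $|f_{\bm{v}}'|\leq c_4$ for all $\bm{v}\in\mathcal{S}^{d-1}$.
\item\label{c:kernel} The kernel $\phi$ is a differentiable probability density, with $\phi\leq c_0$, $|\phi'|\leq c_1$ and $c_3=\int|u|\phi(u)\,du<\infty$.
\item\label{c:band} $h_n\to0$ and $nh_n/\log n\to\infty$.
\end{enumerate}

\noindent\textbf{Proof of Lemma~\ref{lemm:peak}.} For every $\bt$,
\[
\int e^{G(\bm{t})}\,d\bm{t}=\int e^{G(\bt+\bm{t})}\,d\bm{t}\geq e^{G(\bt)}\int e^{-L\|\bm{t}\|_1}\,d\bm{t}=e^{G(\bt)}(2/L)^{D}.\qquad\square
\]

\noindent\textbf{Proof of Theorem~\ref{theo:convergence}.} Fix $n$ and $\lambda\in(0,1]$. For $\bt\in\mathbb{R}^D$, define
\begin{gather*}
S(\bt)=\frac{1}{c_0}\sum_{i=1}^{n}\phi(\bt^{\top}\bm{Y}_i),\qquad \mu(\bt)=\E S(\bt),\\
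G(\bt)=\lambda\left|S(\bt)-\mu(\bt)\right|-\lambda^2\mu(\bt)-\|\bt\|_1/n.
\end{gather*}

First, we bound the integral of $e^G$. For $|s|\leq1$ and $y\in[0,1]$, we have $e^{sy}\leq1+sy+s^2y^2\leq1+(s+s^2)y$. Since $S(\bt)$ is a sum of $n$ i.i.d.\ terms in $[0,1]$,
\[
\E e^{sS(\bt)}\leq\left\{1+(s+s^2)\mu(\bt)/n\right\}^n\leq e^{(s+s^2)\mu(\bt)}.
\]
Taking $s=\pm\lambda$ and using $e^{|x|}\leq e^x+e^{-x}$ gives $\E e^{G(\bt)}\leq2e^{-\|\bt\|_1/n}$. By Tonelli's theorem, $\E\int e^{G}\leq2(2n)^D$.

Second, we bound the Lipschitz constant of $G$ for $\|\cdot\|_1$. By \ref{c:kernel}, $S$ is Lipschitz with constant $K=(c_1/c_0)\sum_i\|\bm{Y}_i\|_\infty$. Thus $\mu$ is Lipschitz with constant $\E K$, and $G$ with constant $L=1+K+2\E K$. We have $\E L\leq An$, where $A=1+3(c_1/c_0)\E\|\bm{Y}\|_\infty$ is finite by \ref{c:data}.

By Markov's inequality, with probability at least $1-2n^{-2}$, both $\int e^G\leq2n^2(2n)^D$ and $L\leq An^3$. On this event, Lemma~\ref{lemm:peak} gives
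\begin{equation}
\sup_{\bt\in\mathbb{R}^D}G(\bt)\leq\ell_n:=\log\left\{2n^2(An^4)^D\right\}=\mathcal{O}(\log n).
\label{eq:sup}
\end{equation}

Finally, we evaluate $G$ at $\bt=(m,\bm{v})/h$. There $c_0S(\bt)=nhR_{n,h}(m,\bm{v})$ and $\|\bt\|_1\leq(|m|+\sqrt{d})/h$. Moreover,
\[
\frac{c_0\mu(\bt)}{nh}=\E R_{n,h}(m,\bm{v})=\int\phi(u)f_{\bm{v}}(m-hu)\,du.
\]
By \ref{c:density} and \ref{c:kernel}, this quantity is at most $L_0$ and differs from $f_{\bm{v}}(m)$ by at most $c_3c_4h$.\footnote{In particular, $f_{\bm{v}}(m)$ is a uniform limit of continuous functions of $(m,\bm{v})$, so all suprema in this note are measurable.} We multiply \eqref{eq:sup} by $c_0/(\lambda nh)$ and conclude that, with probability at least $1-2n^{-2}$,
\begin{equation}
\left|R_{n,h}(m,\bm{v})-f_{\bm{v}}(m)\right|\leq c_3c_4h+\lambda L_0+\frac{c_0}{\lambda nh}\left(\ell_n+\frac{|m|+\sqrt{d}}{nh}\right)
\label{eq:main}
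\end{equation}
for all $m\in\mathbb{R}$, $\bm{v}\in\mathcal{S}^{d-1}$ and $h>0$.

Take $h=h_n$ and $\lambda=\sqrt{\log n/(nh_n)}$, which is at most one for large $n$ by \ref{c:band}. The parenthesis in \eqref{eq:main} is $\mathcal{O}(\log n)$ uniformly in $m\in M$. The right-hand side is therefore $\mathcal{O}(h_n+\lambda)$, which tends to zero. \hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{theo:rate}}
For large $n$, take $\lambda=\sqrt{\log n/(na_n)}\leq1$ in \eqref{eq:main}. For all $m\in M$ and $h\in[a_n,b_n]$, the right-hand side is at most $C(b_n+\lambda)$, with a constant $C$ independent of $n$. The exceptional probabilities are at most $2n^{-2}$ and so are summable. \hfill$\square$

\end{document}
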